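\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DL}{\mathcal{DL}_{\mathbf D}^{4,\!\times}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\U}{\mathbb U}
\newcommand{\num}{\mathsf{num}}
\newcommand{\none}{\mathsf{none}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\PS}{\mathbf{PSPACE}}

\title{Conjunctive Query Answering for $\DL$ with Linear Equations: the Limits of Decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how far the decidability of Conjunctive Query Answering (CQA) for the description logic $\DL$ extends when the logic is given a datatype group made of a fixed finite set of linear equations and their negations. Over the rationals we obtain a complete classification. If all equations have two variables, CQA is $\NP$-complete when the affine maps they define generate a finite group, and $\PS$-complete when they generate an infinite virtually cyclic group. In every other case it is undecidable. The equation $x+y=z$ and a single data constant already give undecidability.

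We then forbid data constants and facets, and consider one homogeneous equation over the positive integers, with at least three variables and coefficients of both signs. Here CQA is $\NP$-complete if the equation is partition regular, and undecidable otherwise. In combinatorial terms, the existence of a colouring whose solutions avoid a given list of colour patterns is decidable for such an equation exactly when Rado's condition holds.
\end{abstract}

\section{Introduction}

The description logic $\DL$ was introduced by Cantone, Nicolosi-Asmundo, and Santamaria in \cite{CNS16}. It enriches the logic of \cite{CLNS15} with the product of concepts and with the full set of Boolean operations on concrete roles, the roles that relate individuals to data values. In \cite{CNS16} its \emph{Conjunctive Query Answering} (CQA) problem is solved through a translation into set theory, and a doubly exponential tableau procedure is given. Further reasoning services and optimized procedures appear in \cite{CNS17,CNS18}. In these papers datatypes contribute only unary predicates. The conclusions of \cite{CNS16} propose to add a datatype checker and \emph{datatype groups}, which supply predicates of higher arity.

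There is good reason to expect such an extension to be harmless. Pan and Horrocks \cite{PH03} showed that $\mathcal{SHOQ}$ stays decidable with every conforming datatype group. The main requirement is that finite conjunctions of predicates have a decidable satisfiability problem (see also \cite{TC07}). Linear equations meet it, and they are the subject of a proposed extension of OWL~2 \cite{PS12}. The classical undecidability results for arithmetic concrete domains \cite{Lutz04,BR22} compare data values along paths of abstract roles, a feature that we do not add.

In this paper we show that $\DL$ tolerates very little arithmetic, and we determine how much in the case of linear equations. The cause is the complement of concrete roles. With it, a single individual induces a finite colouring of \emph{all} data values, and the axioms can forbid colour patterns on the solutions of an equation. We prove three results.
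\begin{itemize}
\item[-] With the one equation $x+y=z$, over the positive integers, the integers, or the rationals, CQA is undecidable. One data constant suffices, and some fixed knowledge base and atomic query have an answer set that is not recursively enumerable (Theorem~\ref{thm:add}).
\item[-] For every finite set of linear equations over the rationals, CQA is $\NP$-complete, $\PS$-complete, or undecidable, according to an explicit algebraic criterion (Theorem~\ref{thm:tri}).
\item[-] Consider a homogeneous equation over the positive integers, with at least three variables and coefficients of both signs. Without data constants and facets, CQA is decidable if and only if some nonempty set of coefficients sums to zero (Theorem~\ref{thm:rado}). This is Rado's condition for partition regularity \cite{Rado33}. Thus $x+y=z$ and $x+y=2z$ are decidable in this setting, whereas $x+y=3z$ is not.
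\end{itemize}

The closest earlier result known to us is the undecidability of the universal fragment of Presburger arithmetic with an uninterpreted unary predicate, proved by Horbach, Voigt, and Weidenbach \cite{HVW17} after work of Downey \cite{Dow72}. Their sentences need only one predicate, but they use the order and many different linear terms. Our axioms may use many predicates, but each sees a single equation and cannot even require two of its arguments to be equal. In particular, $x+y=z$ does not directly provide the map $x\mapsto 2x$. Theorem~\ref{thm:add} shows that the three terms $x$, $y$, $x+y$ and one constant are nevertheless enough, with no order and no equality. Theorem~\ref{thm:rado} tells for which equations the constant can be removed too.

Several ingredients come from elsewhere. Colouring a number by its last nonzero digit in base $p$ is Rado's idea \cite{Rado33}, and uniqueness of colourings for particular equations is studied in \cite{AFG}. Storing a tiling in the valuations at two primes, next to the last nonzero digits, is a device of Greenfeld and Tao \cite{GT23}, who enforce it by Sudoku rules on the lines of a two-dimensional board. Our task is to enforce it with one prescribed equation. The lower bounds for two-variable equations adapt familiar constructions (cf.\ \cite{Rob78,AK13,HVW17}).

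\section{Preliminaries}

We write $\N=\{1,2,\ldots\}$, $\N_0=\N\cup\{0\}$, $[k]=\{1,\ldots,k\}$, $\Q_+$ for the positive rationals, and $\nu_p$ for the $p$-adic valuation. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets.

\subsection{The logic $\DL$ with a group of equations}

Let $\Lambda$ be one of $\N$, $\Z$, $\Q$. We use one datatype $\num$, whose value space $\Lambda$ is also the data domain. Every $e\in\Lambda$ is a constant, and ${<}e$ and ${>}e$ are facets. Numbers are written in binary. Datatype, concept, abstract role, and concrete role terms are those of \cite{CNS16}:
\begin{align*}
t &\to \num \mid \{e\} \mid {<}e \mid {>}e \mid \neg t \mid t\sqcap t \mid t\sqcup t,\\
C &\to A \mid \top \mid \bot \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \{a\} \mid \exists R.\mathit{Self} \mid \exists R.\{a\} \mid \exists P.\{e\},\\
R &\to S \mid U \mid R^- \mid \neg R \mid R\sqcap R \mid R\sqcup R \mid R_{C|} \mid R_{|C} \mid R_{C|C} \mid id(C) \mid C\times C,\\
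P &\to T \mid \neg P \mid P\sqcap P \mid P\sqcup P \mid P_{C|} \mid P_{|t} \mid P_{C|t}.
\end{align*}
The semantics is the standard one, and subscripts restrict the domain and the range of a role. If $\Delta$ is the abstract domain, a concrete role denotes a subset of $\Delta\times\Lambda$, and $\neg P$ is its complement in $\Delta\times\Lambda$. A knowledge base is a finite set of statements of the following kinds:
\begin{itemize}
\item[-] inclusions and equivalences between terms of the same sort, and role chain axioms $R_1\ldots R_n\sqsubseteq R$;
\item[-] symmetry, asymmetry, reflexivity, irreflexivity, and transitivity of abstract roles, and disjointness and functionality of roles of either sort;
\item[-] $C\sqsubseteq\forall R.C'$, $\exists R.C'\sqsubseteq C$, ${\geq_n}R.C'\sqsubseteq C$, and $C\sqsubseteq{\leq_n}R.C'$, with $n\geq1$, and the same with $P.t$ in place of $R.C'$;
\item[-] assertions $a:C$, $(a,b):R$, $a=b$, $e:t$, and $(a,e):P$.
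\end{itemize}

An \emph{equation} $E$ has the form $a_1x_1+\cdots+a_kx_k=b$, with $k\geq2$, nonzero integers $a_i$, and an integer $b$. Let $\G$ be a fixed finite set of equations. The logic $\DL(\Lambda,\G)$ also admits the axioms
\[
C\sqsubseteq\forall P_1,\ldots,P_k.\pi \qquad\text{and}\qquad \exists P_1,\ldots,P_k.\pi\sqsubseteq C,
\]
where $\pi$ is an equation in $\G$ or its negation. As in \cite{PH03}, an individual belongs to $\exists P_1,\ldots,P_k.\pi$ if it has $P_i$-values $x_i$, for $i\in[k]$, that satisfy $\pi$. The universal restriction is dual. We thus keep the rule of $\DL$ that existential restrictions stand on the left and universal ones on the right.

A query $Q$ is a conjunction of possibly negated concept, role, and equality atoms. Following \cite{CNS16}, a substitution $\sigma$ of individual names and constants for its variables is in the \emph{answer set} if some model of the knowledge base $\KB$ satisfies $Q\sigma$. Since answer sets may be infinite, we take CQA to be the problem of deciding this, given $\KB$, $Q$, and $\sigma$. Each literal of $Q\sigma$ can be evaluated or written as a concept assertion. Conversely, the query $\top(a)$ tests consistency. Hence CQA and consistency are polynomially equivalent.

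We call an input \emph{pure} if it contains neither data constants nor facets.

\subsection{Data systems}

A \emph{set term} is a Boolean combination of datatype terms and of \emph{set names}, which range over the subsets of $\Lambda$. A \emph{data system} is a finite set of constraints of the following forms, where $s,s_i$ are set terms, $n\geq 0$, and $E\in\G$:
\begin{itemize}
\item[](D1) $|s|\leq n$;
\item[](D2) $\none_E(s_1,\ldots,s_k)$: no tuple in $s_1\times\cdots\times s_k$ solves $E$;
\item[](D3) $\all_E(s_1,\ldots,s_k)$: every tuple in $s_1\times\cdots\times s_k$ solves $E$.
\end{itemize}
Inclusion, disjointness, and $e\in s$ are instances of (D1) with $n=0$.

\begin{lemma}\label{lem:data}
Solvability of data systems reduces in polynomial time to consistency of knowledge bases with one individual name. Conversely, a nondeterministic polynomial-time procedure turns any $\KB$ into a list of data systems, so that $\KB$ is consistent if and only if some run outputs only solvable systems. Both constructions preserve purity.
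\end{lemma}
\begin{proof}
Turn a set term $s$ into a concrete role $P_s$ by reading set names as role names and a datatype term $t$ as $(T\sqcup\neg T)_{|t}$. Then (D1) becomes $\top\sqsubseteq{\leq_n}P_s.\num$, or $\exists P_s.\num\sqsubseteq\bot$ if $n=0$. The constraints (D2) and (D3) become $\exists P_{s_1},\ldots,P_{s_k}.E\sqsubseteq\bot$ and $\top\sqsubseteq\forall P_{s_1},\ldots,P_{s_k}.E$. A constraint $e\in s$ may also be written $(o,e):P_s$. In any model the values of $o$ solve the system, and any solution yields a model with $\Delta=\{o\}$.

For the converse, we may assume that $\KB$ has an individual name. All terms are quantifier-free conditions and all statements are universal. So a model remains one when $\Delta$ is restricted to the named individuals. Guess this domain, the interpretation of the individual, concept, and abstract role names, and the truth value of $T(a,e)$ for $a\in\Delta$ and $T,e$ in $\KB$. This determines all concepts and abstract roles. Statements about them alone are checked in polynomial time, chains by composing relations and number restrictions by counting.

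For each $a\in\Delta$, the $P$-values of $a$ are now described by a set term in names $X_T$, one for each concrete role name $T$. At $a$, each remaining statement is void or amounts to constraints (D1)--(D3). These constraints, with the guessed facts $e\in X_T$ or $e\in\neg X_T$, form the system of $a$. \qed
\end{proof}

\begin{lemma}\label{lem:basic}
For all $\Lambda$ and $\G$, CQA is in $\Pi^0_1$, and it is $\NP$-hard on pure inputs. It is in $\NP$ on inputs in which no concrete role is complemented.
\end{lemma}
\begin{proof}
A data system is a computable propositional theory in the atoms $x\in X$, for $x\in\Lambda$. Compactness and Lemma~\ref{lem:data} give membership in $\Pi^0_1$. Boolean concepts give $\NP$-hardness.

Without complement on concrete roles, restrict each concrete role name to the constants of $\KB$. Every concrete role term is restricted in the same way, concepts are unchanged, and all statements stay true. Such a model can be guessed and checked in polynomial time, since $\G$ is fixed. \qed
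\end{proof}

\subsection{Tilings}

A \emph{tiling system} is a finite set $\Theta$ with relations $H,V\subseteq\Theta^2$. A \emph{tiling} of a subset of $\Z^2$ is a map $f$ from it to $\Theta$ such that $(f(i,j),f(i+1,j))\in H$ and $(f(i,j),f(i,j+1))\in V$ whenever both points are in the subset. By compactness, $\Z^2$ can be tiled if arbitrarily large squares can. Deciding whether a system tiles $\Z^2$ is $\Pi^0_1$-complete \cite{Ber66,BGG97}.

\section{Conjunctive Query Answering with addition}\label{sec:add}

\begin{theorem}\label{thm:add}
Let $\Lambda\in\{\N,\Z,\Q\}$ and $\G=\{x+y=z\}$. Then CQA for $\DL(\Lambda,\G)$ is $\Pi^0_1$-complete, even with one individual name, no facets, and one occurrence of a data constant. Moreover, there are a knowledge base and an atomic query whose answer set is not recursively enumerable.
\end{theorem}

The idea is to colour $x$ by two digits in each of two prime bases $p$ and $q$, and by the tile at position $(\nu_p(x),\nu_q(x))$. The digits of $x$, $y$, and $x+y$ sometimes certify that their positions are equal or adjacent. The second digit is what lets correct digits propagate from one valuation to the next. We set up the construction for an arbitrary homogeneous equation, as it is used again in Section~\ref{sec:rado}.

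Call two distinct primes $p,q\geq11$ \emph{suitable} if $p\nmid q-2$ and $q\nmid p-2$. For instance, $11$ and $17$ are suitable. Let $\U_p$ be the group of units modulo $p^2$, and let $\bar\alpha\in\F_p^\times$ be the reduction of $\alpha\in\U_p$. The same notation is used for $q$.

Consider an equation $\sum_{i}a_ix_i=0$. A \emph{$p$-witness} for a tuple $(\alpha_i)$ over $\U_p$ is a tuple of integers $(\varepsilon_i)$ with
\[
\sum_{i}a_i\,p^{\varepsilon_i-\min_j\varepsilon_j}\,\alpha_i\equiv0\pmod{p^2}.
\]
Given a tiling system, put $K=\U_p\times\U_q\times\Theta$. A tuple of colours $(\alpha_i,\alpha'_i,\theta_i)\in K$ is \emph{admissible} if there are a $p$-witness $(\varepsilon_i)$ for $(\alpha_i)$ and a $q$-witness $(\varepsilon'_i)$ for $(\alpha'_i)$ such that $(\varepsilon_i,\varepsilon'_i)\mapsto\theta_i$ is a well-defined tiling of these finitely many points. Admissibility is decidable: a witness may be translated, and any gap larger than $2$ between its consecutive values may be shortened to $2$.

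A colouring $\kappa=(u,v,\tau)$ of $\N$ or $\Q_+$ with colours in $K$ is \emph{admissible} for the equation if each solution receives an admissible tuple. A map $u$ into $\U_p$ is \emph{$p$-admissible} if the tuple of each solution has a $p$-witness.

\begin{lemma}\label{lem:can}
If $f$ tiles $\N_0^2$, then
\[
\kappa_f(x)=\bigl(xp^{-\nu_p(x)}\bmod p^2,\ xq^{-\nu_q(x)}\bmod q^2,\ f(\nu_p(x),\nu_q(x))\bigr)
\]
is a colouring of $\N$ that is admissible for every homogeneous equation.
\end{lemma}
\begin{proof}
Take $\varepsilon_i=\nu_p(x_i)$ and $\varepsilon'_i=\nu_q(x_i)$. \qed
\end{proof}

We now turn to the equation $x+y-z=0$. In a $p$-witness for $(\alpha,\beta,\gamma)$ the minimum is attained at least twice. So one of the following holds:
\begin{itemize}
\item[](A) $\varepsilon_1=\varepsilon_2=\varepsilon_3$ and $\alpha+\beta=\gamma$;
\item[](B) $\varepsilon_1=\varepsilon_2<\varepsilon_3$ and $\alpha+\beta=p^{\varepsilon_3-\varepsilon_1}\gamma$;
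\item[](C) $\bar\gamma\in\{\bar\alpha,\bar\beta\}$.
\end{itemize}
Since $\alpha,\beta,\gamma$ are units, we obtain two facts about every witness.
\begin{itemize}
\item[](O1) If $\bar\alpha+\bar\beta=\bar\gamma$, then (A) holds.
\item[](O2) If $\alpha+\beta=p\zeta$ with $\zeta$ a unit, and $\bar\gamma\neq\pm\bar\alpha$, then (B) holds, $\varepsilon_3=\varepsilon_1+1$, and $\bar\gamma=\bar\zeta$.
\end{itemize}
Call $x$ a \emph{seed} of $u$ if $\bar u(2x)=2\bar u(x)$ and $\bar u(3x)=3\bar u(x)$.

\begin{lemma}\label{lem:prop}
Let $u:\N\to\U_p$ be $p$-admissible for addition, and let $1$ be a seed. Then, for all $x\in\N$, we have $\bar u(px)=\bar u(x)$, and $u(nx)=nu(x)$ whenever $p\nmid n$.
\end{lemma}
\begin{proof}
We show that, if $x$ is a seed and $p\nmid n$, then
\begin{equation}\label{eq:prop}
u(nx)=nu(x)\qquad\text{and}\qquad\bar u(pnx)=n\bar u(x).
\end{equation}
It follows that $nx$ and $px$ are seeds. Hence every number is a seed, and \eqref{eq:prop} gives the lemma. Replacing $u$ by $m\mapsto u(mx)/u(x)$, we may assume that $x=1$ and $u(1)=1$.

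By (O1), $u(2)=2$ and $u(3)=3$. Let $n\geq4$ with $p\nmid n$, and argue by induction. Choose $1\leq i<n$ whose residue modulo $p$ is none of $0$, $n$, $\bar u(n)$, $n-\bar u(n)$. If $n<p$, one of $1,2,3$ will do, and if $n>p$, all residues are available. The solution $(i,n-i,n)$ has colours $(i,n-i,u(n))$. Case (B) fails as $p\nmid n$, and (C) fails by the choice of $i$. So $u(n)=n$.

Next choose $i\in\{1,2\}$ with $\bar u(pn)\neq\pm i$. The solution $(i,pn-i,pn)$ has colours $(i,pn-i,u(pn))$, and (O2) yields $\bar u(pn)=n$. \qed
\end{proof}

\begin{lemma}\label{lem:tile}
Let $(u,v,\tau):\N\to K$ be admissible for addition, with $p,q$ suitable. If $1$ is a seed of $u$ and of $v$, then $(i,j)\mapsto\tau(p^iq^j)$ tiles $\N_0^2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:prop} applies to $u$ and to $v$. By (O1), both witnesses for $(x,x,2x)$ are constant, so $\tau(2x)=\tau(x)$.

Now consider $(2x,(p-2)x,px)$. Its $q$-witness is constant by (O1), because $q$ divides none of $2$, $p-2$, $p$. Its $p$-witness has $\varepsilon_3=\varepsilon_1+1$ by (O2), because $\bar u(px)=\bar u(x)\neq\pm2\bar u(x)$. Therefore $(\tau(x),\tau(px))=(\tau(2x),\tau(px))\in H$. Symmetrically, $(\tau(x),\tau(qx))\in V$. \qed
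\end{proof}

\begin{proof}[of Theorem~\ref{thm:add}]
Given a tiling system, take $p=11$ and $q=17$. Write $s+s'\subseteq s''$ for $\none_E(s,s',\neg s'')$, where $E$ is addition. We use names $O_1,O_2,O_3$ and $X_c$, for $c\in K$, and let $Y$ be the union of the $X_c$. The data system requires:
\begin{itemize}
\item[-] the $X_c$ are pairwise disjoint, and $Y+Y\subseteq Y$;
\item[-] $\none_E(X_{c_1},X_{c_2},X_{c_3})$, for each triple $(c_1,c_2,c_3)$ that is not admissible;
\item[-] $1\in O_1$, \ $O_1+O_1\subseteq O_2$, and $O_1+O_2\subseteq O_3$;
\item[-] $O_n\subseteq\bigcup_{\theta\in\Theta}X_{(n,n,\theta)}$, for $n=1,2,3$.
\end{itemize}
In any solution $\N\subseteq Y$, and the resulting colouring of $\N$ satisfies the hypotheses of Lemma~\ref{lem:tile}. Conversely, a tiling $f$ gives a solution by Lemma~\ref{lem:can}, with $X_c=\kappa_f^{-1}(c)$ and $O_n=\{n\}$. The first claim follows from Lemmas~\ref{lem:data} and~\ref{lem:basic}.

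For the second claim, use the usual simulation of a universal Turing machine by tiles \cite{BGG97}, with the input written in unary on the bottom row between two markers $\theta_0$ and $\theta_1$. This gives one tiling system for which it is $\Pi^0_1$-complete to decide, given $n$, whether $\N_0^2$ has a tiling with $\theta_0$ at $(0,0)$ and $\theta_1$ at $(n,0)$. Add $O_1\subseteq X_{(1,1,\theta_0)}$ to its data system, and let $s$ be the union of the $X_c$ with tile $\theta_1$. By Lemmas~\ref{lem:can} and~\ref{lem:tile}, such a tiling exists if and only if $\{w/p^n\}$ is an answer to the query $P_s(o,w)$. \qed
\end{proof}

\section{A classification over the rationals}

An equation in two variables can be written as $x_2=g(x_1)$, where $g$ is an invertible affine map of $\Q$. If all the equations in $\G$ have two variables, we call $\G$ \emph{binary} and denote by $\Gamma$ the group generated by these maps. A group is \emph{virtually cyclic} if it has a cyclic subgroup of finite index.

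\begin{theorem}\label{thm:tri}
For every finite set $\G$ of equations, CQA for $\DL(\Q,\G)$ is
\begin{itemize}
\item[(i)] $\NP$-complete, if $\G$ is binary and $\Gamma$ is finite;
\item[(ii)] $\PS$-complete, if $\G$ is binary and $\Gamma$ is infinite and virtually cyclic;
\item[(iii)] $\Pi^0_1$-complete, in all other cases.
\end{itemize}
\end{theorem}

For example, the conversion $y=12x$ between feet and inches leaves CQA decidable. Adding the conversion $y=3x$ between yards and feet makes it undecidable.

For the upper bounds we scan the orbits of $\Gamma$, which look like lines. For the lower bounds we embed a computation in one orbit, or else we simulate addition. We begin by listing the possible groups.

\begin{lemma}\label{lem:group}
After a rational affine change of coordinates, one of the following holds, with $\rho,\rho'$ rational:
\begin{itemize}
\item[(a)] $\Gamma\subseteq\langle -x\rangle$;
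\item[(b)] $\Gamma$ is infinite and $\Gamma\subseteq\langle -x,\,x+1\rangle$;
\item[(c)] $\Gamma$ is infinite and $\Gamma\subseteq\langle -x,\,\rho x\rangle$, with $\rho>1$;
\item[(d)] $\Gamma$ contains $\rho x$ and $\rho'x$, with $\rho,\rho'>1$ multiplicatively independent;
\item[(e)] $\Gamma$ contains $x+1$ and $\rho x$, with $\rho\geq2$.
\end{itemize}
The group $\Gamma$ is virtually cyclic exactly in cases (a)--(c).
\end{lemma}
\begin{proof}
Commutators are translations. So if $\Gamma$ has no nontrivial translation, it is abelian and has a common fixed point, which we move to $0$. The absolute values of the slopes form a free abelian group. Rank $0$ gives (a), rank $1$ gives (c), and a larger rank gives (d).

Suppose that $\Gamma$ has a nontrivial translation. If all slopes are $\pm1$, the translations form a subgroup of index at most $2$. It is finitely generated, hence cyclic. Moving the centre of a reflection, if there is one, to $0$ and rescaling gives (b). Otherwise some element has slope at least $2$. Moving its fixed point to $0$ and rescaling gives (e).

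The groups in (a)--(c) are virtually cyclic. In case (d), $\Gamma$ contains $\Z^2$. In case (e), it contains the additive group $\Z[\rho,\rho^{-1}]$, which is not finitely generated. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tri}]
By Lemmas~\ref{lem:data} and~\ref{lem:basic} it suffices to study data systems. A change of coordinates maps constants to constants and facets to facets, so for binary $\G$ we may use the normal forms of Lemma~\ref{lem:group}.

\smallskip\noindent\emph{Upper bounds.}
The constraint $\all_E(s_1,s_2)$ holds if and only if $s_1$ is empty, or $s_2$ is empty, or $|s_1|\leq1$, $|s_2|\leq1$, and $\none_E(s_1,\neg s_2)$. By guessing an alternative we eliminate (D3).

Let $\Gamma'$ be the larger group named in (a), (b), or (c). Its orbits have unique representatives among the rationals in $[0,\infty)$, in $[0,\frac12]$, or in $\{0\}\cup[1,\rho)$, respectively. Call a representative \emph{special} if it is a boundary point of this set or its orbit contains a constant or a facet bound of the system. The other representatives form polynomially many open intervals. If $r$ and $r'$ lie in the same interval, then $g(r)\mapsto g(r')$, for $g\in\Gamma'$, is a bijection between their orbits that commutes with $\Gamma'$ and preserves all datatype terms.

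The constraints (D2) act within orbits, and in a solution only finitely many orbits meet a term bounded by (D1). Hence the system is solvable if and only if:
\begin{itemize}
\item[-] for each interval, one chosen orbit has an assignment of the set names that satisfies (D2) and makes all the terms of (D1) empty on that orbit;
\item[-] the special orbits have assignments that satisfy (D2) and whose counts add up to values allowed by (D1).
\end{itemize}
The chosen representatives can be taken of polynomial size. In case (a) orbits have at most two elements, so the test is in $\NP$.

In case (b), split an orbit into blocks $B_n$, for $n\geq0$, by the condition $n\leq|x|<n+1$. In case (c), split each orbit other than $\{0\}$ by $\rho^n\leq|x|<\rho^{n+1}$, for $n\in\Z$. A block has at most four elements. The maps of $\G$ change the index of a block by at most a constant $w\geq 1$. Outside a central range of blocks, whose elements have polynomial size, the shift $x\mapsto x+\operatorname{sgn}x$ (resp., $x\mapsto\rho x$) maps $B_n$ onto $B_{n+1}$, commutes with the maps of $\G$, and preserves datatype terms.

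The assignments to a tail that satisfy (D2) are therefore the infinite paths of a finite graph, whose vertices are assignments to $w$ consecutive blocks. Vertices have polynomial size and edges can be tested in polynomial time. Since the counts are finite, the path may be taken to end in a cycle that contributes nothing to them. We guess the central range block by block, and then each tail up to and around such a cycle. It suffices to store a bounded number of vertices, an index, and the counters in binary. By Savitch's theorem the test is in $\PS$.

\smallskip\noindent\emph{Lower bounds for binary $\G$.}
If $E$ is $x_2=g(x_1)$, then $\none_E(X,\neg X')$ and $\none_E(\neg X,X')$ together say that $g(X)=X'$. Using auxiliary names, we can thus name $g^{-1}(X)$ for every $g\in\Gamma$. It follows that we can impose any Boolean combination of conditions $g(x)\in X$ on all points $x$ of the forward orbit of a constant under finitely many elements of $\Gamma$. Indeed, take a new name that contains the constant and is closed under these maps, and impose the condition on its members. The name always contains the forward orbit, and it can be chosen equal to it. We call such conditions \emph{rules}.

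In cases (b) and (c), fix $g\in\Gamma$ and $x_0$ such that the points $g^n(x_0)$ are distinct. Consider a deterministic polynomial-space machine whose halting configurations repeat forever. Encode a configuration at each $g^n(x_0)$, $n\geq0$, by polynomially many set names. Rules of polynomial size state that $x_0$ carries the initial configuration, that $g(x)$ carries the successor of the configuration at $x$, and that no configuration rejects. This proves $\PS$-hardness.

In case (d), rules state directly that the tiles placed at the points $\rho^i\rho'^j$ form a tiling of $\N_0^2$.

In case (e), let $\rho=A/B$ and $\varphi(n)=\lfloor\rho n\rfloor$, for $n\in\N$. Then $\varphi(n)>n$, $\varphi(n+1)\geq\varphi(n)+2$, and $\varphi(n+B)=\varphi(n)+A$. On the class of $r$ modulo $B$, the map $\varphi$ agrees with $\rho(x-r)+\varphi(r)$, which is in $\Gamma$. The complements of $\varphi(\N)$ and $\varphi(\N)+1$ in $\N$ are finite unions of points and arithmetic progressions. So the following conditions on $n\in\N$ are finitely many rules:
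\begin{gather*}
1\in M,\qquad \varphi(n)\in M\leftrightarrow n\in M,\qquad n\notin M\ \text{ if } 1<n\notin\varphi(\N),\\
\varphi(n)+1\in Y\leftrightarrow n\in Y,\qquad n\in Y\leftrightarrow n\in M\ \text{ if } n\notin\varphi(\N)+1.
\end{gather*}
They determine $M$ and $Y$ on $\N$ by recursion. The set $M$ consists of the numbers $m_t=\varphi^t(1)$, for $t\geq0$. The elements of $Y$ in $[m_t,m_{t+1})$ are $y_{t,0}<\cdots<y_{t,t}$, where $y_{t,0}=m_t$ and $y_{t+1,j+1}=\varphi(y_{t,j})+1$.

Give each $n\in\N$ one tile $\tau(n)$, subject to the rules
\begin{itemize}
\item[-] $\tau(n+1)=\tau(n)$, if $n+1\notin Y$;
\item[-] $(\tau(n),\tau(n+1))\in H$, if $n+1\in Y\setminus M$;
\item[-] $(\tau(n),\tau(\varphi(n)+1))\in V$, if $n\in Y$.
\end{itemize}
The first rule copies each tile up to the next element of $Y$. The other two then say exactly that $(j-t,t)\mapsto\tau(y_{t,j})$ tiles $\{(i,t):-t\leq i\leq0\}$. This region contains arbitrarily large squares, so the rules are solvable if and only if $\Z^2$ can be tiled.

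\smallskip\noindent\emph{Lower bound for non-binary $\G$.}
Let $E\in\G$ have $k\geq3$ variables. We always put the term $\{0\}$ in positions $4,\ldots,k$, and omit it. Then $E$ reads $\lambda_1(x_1)+\lambda_2(x_2)=\lambda_3(x_3)$, for the bijections $\lambda_1(x)=a_1x$, $\lambda_2(x)=a_2x$, and $\lambda_3(x)=b-a_3x$ of $\Q$.

Take the data system of Theorem~\ref{thm:add}. Replace each name $X$ by three names $X^i$, meant to denote $\lambda_i^{-1}(X)$. The constraints $\none_E(X^1,\{0\},\neg X^3)$ and $\none_E(\neg X^1,\{0\},X^3)$ say that $\lambda_1(X^1)=\lambda_3(X^3)$. Two similar ones say that $\lambda_2(X^2)=\lambda_3(X^3)$. Every set term $s$ now has copies $s^i$ denoting $\lambda_i^{-1}(s)$. We impose the constraints (D1) on the first copies, and express a constraint (D2) for addition by $\none_E(s_1^1,s_2^2,s_3^3)$. The new system is solvable if and only if the old one is. \qed
\end{proof}

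\section{Knowledge bases without data constants}\label{sec:rado}

The undecidability proofs above use a constant to start the construction. We now determine when a single equation can do without one. Throughout this section, $E$ is a fixed equation
\[
a_1x_1+\cdots+a_kx_k=0,
\]
with $k\geq3$ and coefficients of both signs. We work over $\N$, since over $\Z$ or $\Q$ the zero solution is monochromatic in every colouring. Put $a_J=\sum_{j\in J}a_j$, and call $E$ \emph{regular} if $a_J=0$ for some nonempty $J\subseteq[k]$. By Rado's theorem \cite{Rado33}, this holds if and only if every finite colouring of $\N$ has a monochromatic solution of $E$.

The \emph{pattern problem} of $E$ takes as input a finite set of colours and a set of allowed $k$-tuples of colours. It asks whether $\N$ has a colouring in which every solution of $E$ receives an allowed tuple.

\begin{theorem}\label{thm:rado}
Let $E$ be a homogeneous equation with at least three variables and coefficients of both signs. If $E$ is regular, its pattern problem is solvable in polynomial time, and CQA for $\DL(\N,\{E\})$ on pure inputs is $\NP$-complete. If $E$ is not regular, both problems are $\Pi^0_1$-complete.
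\end{theorem}

The regular case follows quickly from Rado's theorem. In the other case we allow the admissible tuples of Section~\ref{sec:add}, and we must extract a tiling from an arbitrary admissible colouring. Van der Waerden's theorem lets us drop variables from $E$ until addition remains, provided that many digits occur in the colouring. The heart of the proof is that, for large primes, many digits do occur. The same fact produces the seed that the constant supplied before.

Until the proof of the theorem, assume that $E$ is not regular. After scaling and renumbering, we may also assume that $\gcd(a_1,\ldots,a_k)=1$ and $a_1,a_2>0>a_3$. For nonempty $S\subseteq[k]$, the \emph{subequation} $E_S$ is $\sum_{i\in S}a_ix_i=0$. Solutions are taken in $\Q_+$.

\subsection{Dropping variables}

Let $c$ be a finite colouring of $\Q_+$. A \emph{limit} of $c$ is a pointwise limit of colourings $x\mapsto c(\xi_nx)$, with $\xi_n\in\Q_+$. Every such sequence has a convergent subsequence. Limits of limits are limits, and conditions on the colours of the solutions of a homogeneous equation pass to limits.

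A set $N\subseteq\Q_+$ is \emph{syndetic} if, for some $L$, it meets $\{d,2d,\ldots,Ld\}$ for every $d\in\Q_+$. We shall use the following fact.
\begin{itemize}
\item[](F) If every limit of $c$ takes a value in a set $W'$, then $c^{-1}(W')$ is syndetic.
\end{itemize}
Indeed, otherwise choose $d_n$ such that $c$ avoids $W'$ on the first $n\cdot n!$ multiples of $d_n$. A limit along $\xi_n=n!\,d_n$ avoids $W'$ everywhere.

\begin{lemma}\label{lem:drop}
Every finite colouring $c$ of $\Q_+$ has a limit $c'$ with the following property. If $(x_i)_{i\in S}$ solves $E_S$ and the sets $N_j$, for $j\notin S$, are syndetic, then $E$ has a solution $(y_1,\ldots,y_k)$ with
\[
c(y_i)=c'(x_i)\quad(i\in S),\qquad y_j\in N_j\quad(j\notin S).
\]
If all the $N_j$ coincide, all the $y_j$ with $j\notin S$ can be taken equal.
\end{lemma}
\begin{proof}
Let $F_n=\{a/b:a,b\in[n]\}$. Let $\Omega_n$ consist of $0$ and all the numbers $-\bigl(\sum_{j\notin S}a_jl_j\bigr)/(a_i\lambda)$, with $i\in S\subseteq[k]$, $l_j\in[n]$, and $\lambda\in F_n$. Colour $x\in\N$ by the tuple $(c(\lambda x))_{\lambda\in F_n}$. By van der Waerden's theorem \cite{vdW27}, there are arbitrarily long monochromatic arithmetic progressions. So there are $\xi_n,\delta_n\in\Q_+$ such that $\xi_n+\delta_n\Omega_n$ is a monochromatic subset of $\N$. Let $c'$ be the limit of $c(\xi_nx)$ along a subsequence.

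Given $(x_i)$ and $(N_j)$, take $n$ in the subsequence so large that $x_i\in F_n$ and $c'(x_i)=c(\xi_nx_i)$ for $i\in S$, and that each $N_j$ contains some $l_j\delta_n$ with $l_j\in[n]$. Take each $l_j$ least. Fix $i_0\in S$ and let $\omega=-\bigl(\sum_{j\notin S}a_jl_j\bigr)/(a_{i_0}x_{i_0})$. The required solution is given by $y_j=l_j\delta_n$ for $j\notin S$, by $y_{i_0}=(\xi_n+\delta_n\omega)x_{i_0}$, and by $y_i=\xi_nx_i$ for the other $i\in S$. \qed
\end{proof}

\subsection{Many digits must occur}

Call a tuple $(w_1,\ldots,w_k)$ over a field \emph{degenerate} if $\sum_{i\in I}a_iw_i=0$ for some nonempty $I$. As $E$ is not regular, no constant tuple of nonzero rationals is degenerate. If $u$ is $p$-admissible for $E$, then $\bar u$ maps every solution to a degenerate tuple over $\F_p$: take for $I$ the positions where the witness is least.

\begin{lemma}\label{lem:zero}
No map $c:\Q_+\to\Q\setminus\{0\}$ with finitely many values sends every solution of $E$ to a degenerate tuple.
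\end{lemma}
\begin{proof}
Suppose otherwise, and take such a map whose set $W$ of values is as small as possible. All its limits are again such maps, so they take every value in $W$. By (F), all colour classes of $c$ and of its limits are syndetic. Replace $c$ by the limit given by Lemma~\ref{lem:drop}. Taking colour classes for the sets $N_j$, we obtain:
\begin{itemize}
\item[]($*$) if $(x_i)_{i\in S}$ solves $E_S$, then every $(w_i)\in W^k$ with $w_i=c(x_i)$ for $i\in S$ is degenerate.
\end{itemize}
Put $c_m(x)=c(x/|a_m|)$, for $m\in[k]$. We shall find $s$ with $c_1(s)=c_3(s)$. Since $(s/a_1,s/|a_3|)$ solves $E_{\{1,3\}}$, property ($*$) then makes a constant tuple degenerate, which is a contradiction.

\smallskip\noindent\emph{Step 1: the values have one sign.}
Suppose that $W$ has elements of both signs. For a solution of $E_S$, the numbers $a_ic(x_i)$, $i\in S$, cannot all have the same sign, since in ($*$) we could give that sign to the remaining $a_jw_j$ as well. With $S=\{1,3\}$ and $S=\{2,3\}$, this shows that $c_1(x)$, $c_2(x)$, and $c_3(x)$ always agree in sign. With $S=\{1,2,3\}$, it shows that $\{x:c_3(x)>0\}$ is closed under addition. This set then contains all multiples of some $x$, so it meets the syndetic set $\{x:c_3(x)<0\}$, which is absurd. Replacing $c$ by $-c$ if necessary, we assume that $W\subseteq\Q_+$.

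\smallskip\noindent\emph{Step 2: valuations are preserved.}
By ($*$), $c$ maps degenerate tuples over $\Q_+$ to degenerate tuples. Hence, for $\lambda\in\Q_+$, the map $x\mapsto c(\lambda c(x))$ sends solutions to degenerate tuples. By minimality, $\pi_\lambda(w)=c(\lambda w)$ is a permutation of $W$. It preserves degeneracy. Since $c$ is onto $W$, any element of $W$ is sent to any other by some $\pi_\lambda$.

For $i\in[k]$, define a digraph on $W$ with an edge $w\to w'$ when the tuple with $w'$ in position $i$ and $w$ elsewhere is degenerate. This means that $a_iw'=-a_Jw$ for some nonempty $J$ with $i\notin J$. There is at least one edge, by ($*$) applied to $S=\{i,j\}$ with $a_ia_j<0$. The $\pi_\lambda$ are automorphisms of this finite digraph, so all its in-degrees and out-degrees are equal.

Let $\ell$ be a prime with $\ell\nmid a_i$. Along an edge, $\nu_\ell(w')-\nu_\ell(w)=\nu_\ell(a_J)\geq0$. The sum of these differences over all edges is $0$, so each of them is $0$. In particular, $\ell\nmid a_J$ for some $J$ not containing $i$. Since the coefficients have no common factor, we conclude:
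\begin{itemize}
\item[](V1) for each prime $\ell$, at least two coefficients are not divisible by $\ell$;
\item[](V2) if $\ell\nmid a_i$, $i\in S$, and $(x_m)_{m\in S}$ solves $E_S$ with $c(x_m)=w$ for all $m\in S\setminus\{i\}$, then $\nu_\ell(c(x_i))=\nu_\ell(w)$.
\end{itemize}

\smallskip\noindent\emph{Step 3: the choice of $s$.}
Choose $L$ such that each $c_m$ takes all values of $W$ on every set $\{d,2d,\ldots,Ld\}$. By van der Waerden's theorem, there are $y_0,d\in\N$ such that each $c_m$ is constant on $y_0,y_0+d,\ldots,y_0+(L-1)d$. Choose $s\in\N$ with $s\equiv-y_0\pmod d$.

Fix a prime $\ell$ and put $h_m=\nu_\ell\circ c_m$. We claim that $h_1(s)=\cdots=h_k(s)$. As $\ell$ is arbitrary and $W\subseteq\Q_+$, this gives $c_1(s)=c_3(s)$.

By (V1), take $i\neq i'$ with $\ell\nmid a_ia_{i'}$. Applying (V2) to two-variable subequations, we get
\begin{equation}\label{eq:opp}
h_i=h_j\ \text{ if }a_ia_j<0,\qquad h_{i'}=h_j\ \text{ if }a_{i'}a_j<0.
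\end{equation}
If $a_ia_{i'}<0$, all the functions $h_m$ coincide and the claim holds.

So let $a_ia_{i'}>0$. Fix $j$ with $a_ia_j<0$, and let $m\neq i$ satisfy $a_ia_m>0$. For $y>z$, the numbers $(y-z)/|a_i|$, $z/|a_m|$, $y/|a_j|$ solve $E_{\{i,m,j\}}$. By (V2) and \eqref{eq:opp},
\begin{equation}\label{eq:desc}
y>z\ \text{ and }\ c_j(y)=c_m(z)\quad\Longrightarrow\quad h_i(y-z)=h_m(z)=h_i(y).
\end{equation}
For $y=y_0+nd$ with $n\geq L$, some $z\in\{d,\ldots,Ld\}$ satisfies the premise of \eqref{eq:desc}. By induction on $n$, $h_i$ has a constant value $\eta$ on the whole progression $y_0+d\N_0$.

Now choose a positive multiple $y$ of $s+y_0$ with $c_j(y)=c_m(s)$. Then $y-s\in y_0+d\N_0$, and \eqref{eq:desc} gives $h_m(s)=\eta$. This holds for every $m\neq i$ with $a_ia_m>0$, in particular for $m=i'$. By \eqref{eq:opp} it holds for the remaining indices too. \qed
\end{proof}

\begin{lemma}\label{lem:many}
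For every $R$ there is $p_0$ such that, for all primes $p\geq p_0$, if $u:\Q_+\to\U_p$ is $p$-admissible for $E$, then $\bar u$ takes more than $R$ values. Consequently, $\{t:\bar u(t)\notin B\}$ is syndetic whenever $|B|\leq R$.
\end{lemma}
\begin{proof}
Suppose that the values of $\bar u$ are $w_1,\ldots,w_r$, with $r\leq R$. Let $\mathcal L$ be the set of $\lambda\in\Z^r$ such that $\sum_j|\lambda_j|\leq\sum_i|a_i|$ and $\sum_j\lambda_jw_j=0$ in $\F_p$. The pair $(r,\mathcal L)$ ranges over a finite set that does not depend on $p$. Hence, for large $p$, a standard basis vector in the rational span of $\mathcal L$ would also be in its span modulo $p$. This is impossible, since no $w_j$ is zero.

So the orthogonal complement of $\mathcal L$ in $\Q^r$ lies in no coordinate hyperplane, and it contains a vector $(w'_1,\ldots,w'_r)$ with no zero entry. Replacing each value $w_j$ by $w'_j$ contradicts Lemma~\ref{lem:zero}. The last assertion follows from (F), as limits of $u$ are $p$-admissible. \qed
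\end{proof}

\subsection{From digits to tilings}

The next lemma shows that, for addition, five digits already force a seed.

\begin{lemma}\label{lem:five}
Let $p\geq11$, and let $u:\N\to\U_p$ be $p$-admissible for addition. If $\bar u$ takes at least five values, then $1$ is a seed of $u$.
\end{lemma}
\begin{proof}
Put $g=\bar u/\bar u(1)$. By (A)--(C),
\begin{equation}\label{eq:rule}
g(a)+g(b)\neq0\quad\Longrightarrow\quad g(a+b)\in\{g(a)+g(b),\,g(a),\,g(b)\}.
\end{equation}
The residues below are represented by integers between $1$ and $8$, which are distinct and nonzero modulo $p$. Let $m$ be least with $g(m)\notin\{1,2,3,4\}$. Applying \eqref{eq:rule} to $(m-1)+1$ gives $g(m)=5$. Applying it to $n+(m-n)$ then gives $g(m-n)=5-g(n)$, for $0<n<m$.

We claim that, if $a+b\leq m$, $g(a)\neq g(b)$, and $g(a)+g(b)\leq4$, then $a+b<m$ and $g(a+b)=g(a)+g(b)$. The inequality follows from the identity just proved. Next, \eqref{eq:rule} applied to $b+(m-a-b)$ yields
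\[
5-g(a)\in\{g(b)+5-g(a+b),\ g(b),\ 5-g(a+b)\}.
\]
The middle value is excluded, so $g(a+b)\in\{g(a)+g(b),g(a)\}$. By symmetry, $g(a+b)\in\{g(a)+g(b),g(b)\}$, and the claim follows.

Let $s$ be least with $g(s)\neq1$. By \eqref{eq:rule}, $g(s)=2$, so $s<m$. The claim gives $s+1<m$ and $g(s+1)=3$, and then $s+2<m$ and $g(s+2)=4$. If $s>2$, then $g(2)=1$, and the claim also gives $g(s+2)=g(s)+g(2)=3$, a contradiction. Therefore $s=2$, $g(2)=2$, and $g(3)=3$. \qed
\end{proof}

\begin{lemma}\label{lem:sub}
Let $p,q>\sum_i|a_i|$.
\begin{itemize}
\item[(i)] For nonempty $S\subsetneq[k]$ and $(\alpha_i)_{i\in S}$ over $\U_p$, there is $B\subseteq\F_p$, with $|B|\leq3^k$, such that the following holds. If $\alpha_j=\beta$ for all $j\notin S$, and $\bar\beta\notin B$, then each $p$-witness for $(\alpha_1,\ldots,\alpha_k)$ and $E$ restricts to a $p$-witness for $(\alpha_i)_{i\in S}$ and $E_S$. The same is true of $q$.
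\item[(ii)] If $(u,v,\tau):\Q_+\to K$ is admissible for all subequations, then
\[
x\mapsto\bigl(a_1u(x/a_1),\ a_1v(x/a_1),\ \tau(x/a_1)\bigr)
\]
is admissible for addition. The same is true of $u$ alone and $p$-admissibility.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Translate the witness so that its minimum is $0$, and replace entries larger than $2$ by $2$. This leaves the congruence unchanged, and there are at most $3^k$ resulting tuples. Suppose that $\epsilon=\min_{j\notin S}\varepsilon_j\leq1$, and let $J$ be the set of $j\notin S$ attaining this minimum. The coefficient of $\beta$ in the congruence is $p^\epsilon$ times a number congruent to $a_J$ modulo $p$. Since $0<|a_J|<p$, the congruence allows at most one value of $\bar\beta$. Let $B$ collect these values. For $\bar\beta\notin B$, all entries outside $S$ are at least $2$, so the restriction is a witness.

(ii) Put $\kappa_i(x)=(|a_i|u(x/|a_i|),\,|a_i|v(x/|a_i|),\,\tau(x/|a_i|))$. A witness for a two-variable subequation has equal entries, as the coefficients are units. So admissibility for $E_{\{1,3\}}$ and $E_{\{2,3\}}$ gives $\kappa_1=\kappa_3=\kappa_2$. The witnesses for the solution $(x/a_1,y/a_2,(x+y)/|a_3|)$ of $E_{\{1,2,3\}}$ show that $(\kappa_1(x),\kappa_2(y),\kappa_3(x+y))$ is admissible for addition. The argument for $u$ alone is the same. \qed
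\end{proof}

\begin{proof}[of Theorem~\ref{thm:rado}]
Let $E$ be regular. By Rado's theorem, an instance of the pattern problem is positive exactly when it allows a constant tuple.

Consider a solution of a pure data system, and colour each number by the set of names that contain it. Apply Rado's theorem to the multiples of a number larger than all members of finite colour classes. We obtain a monochromatic solution of $E$ in an infinite class. Now give the colour of this class to all of $\N$. A set term becomes $\N$ if it contained the class, and becomes empty otherwise. The term of each (D1) was finite, so it becomes empty. Some term of each (D2) missed the class, so it becomes empty. Some term of each (D3) was finite, since changing one coordinate of a solution destroys it, so it too becomes empty. Thus a solvable pure system has a solution with all names in $\{\emptyset,\N\}$, which can be guessed and checked in polynomial time. Lemmas~\ref{lem:data} and~\ref{lem:basic} give $\NP$-completeness.

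Now let $E$ be non-regular. An instance of the pattern problem is a pure data system: it asks for a partition of $\N$ and has one constraint (D2) for each forbidden tuple. So it suffices to prove that the pattern problem is $\Pi^0_1$-hard. Put $R=3^k$, and take $p_0$ from Lemma~\ref{lem:many}. Fix suitable primes $p,q$ larger than $p_0$, $\sum_i|a_i|$, and $2^{2R}$; any large $p$ and any prime $q\equiv1\pmod p$ will do. Given a tiling system, take the colours $K$ and allow the admissible tuples. If the system tiles the plane, the instance is positive by Lemma~\ref{lem:can}.

Conversely, let $\kappa_0:\N\to K$ be admissible for $E$. A subsequence of the partial colourings $x\mapsto\kappa_0(n!\,x)$ converges to an admissible colouring $\kappa=(u,v,\tau)$ of $\Q_+$.

We first obtain seeds. By Lemma~\ref{lem:many}, the sets $\{t:\bar u(t)\notin B\}$ with $|B|\leq R$ are syndetic. Let $(u',v',\tau')$ be the limit of $\kappa$ given by Lemma~\ref{lem:drop}. For a solution $(x_i)$ of a proper subequation, take the set $B$ of Lemma~\ref{lem:sub}(i) for the tuple $(u'(x_i))$, and take all $N_j$ equal to $\{t:\bar u(t)\notin B\}$. A $p$-witness for the resulting solution of $E$ restricts to one for $(u'(x_i))$. So $u'$ is $p$-admissible for all subequations.

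By Lemma~\ref{lem:sub}(ii), for each $x\in\Q_+$ the map $n\mapsto a_1u'(nx)$ on $\N$ is $p$-admissible for addition. By Lemma~\ref{lem:many} applied to $u'$, it takes more than $R$ values modulo $p$. By Lemma~\ref{lem:five}, $x$ is a seed of $u'$. The property that all numbers are seeds passes to limits. Repeating the argument for $q$, we may therefore assume that every $x\in\Q_+$ is a seed of both $u$ and $v$.

It remains to drop variables for the two primes at once. For every $d$, both $\bar u$ and $\bar v$ are now injective on $\{2^id:0\leq i\leq2R\}$, because $p,q>2^{2R}$. Hence
\[
\{t:\bar u(t)\notin B\ \text{ and }\ \bar v(t)\notin B'\}
\]
is syndetic whenever $|B|,|B'|\leq R$. Apply Lemmas~\ref{lem:drop} and~\ref{lem:sub}(i) as before, with these sets. Both witnesses restrict to the subequation, and a restriction of a tiling is a tiling. We obtain a limit of $\kappa$ that is admissible for all subequations, and in which all numbers are still seeds. Lemma~\ref{lem:sub}(ii) turns it into a colouring that is admissible for addition and has $1$ as a seed for both primes. By Lemma~\ref{lem:tile}, the system tiles $\N_0^2$, and hence $\Z^2$. \qed
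\end{proof}

\section{Conclusions}

We have classified the finite sets of linear equations over the rationals that can be added to $\DL$ without losing the decidability of CQA. They are the sets of two-variable equations that generate a virtually cyclic group. Beyond this point no datatype checker can turn the procedure of \cite{CNS16} into a decision procedure. By Lemma~\ref{lem:basic}, one remedy is to give up the complement of concrete roles, which brings CQA into $\NP$ for every fixed finite set of equations.

Giving up constants and facets is a weaker remedy. For one homogeneous equation over the positive integers, with at least three variables and coefficients of both signs, it works precisely under Rado's condition. In particular, the single constant in Theorem~\ref{thm:add} cannot be removed. We have not classified pure inputs with several equations, nor datatype groups that contain linear inequalities in several variables.

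\end{document}
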